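\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}
\newtheorem{lem}{Lemma}

\newcommand{\obs}{\mathbf{O}}
\newcommand{\sel}{\mathbf{S}}
\newcommand{\lat}{\mathbf{L}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\DS}{\mathbf{D}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Ant}{Ant}
\newcommand{\sa}{\mathrel{{*}\!\!\rightarrow}}
\newcommand{\as}{\mathrel{\leftarrow\!\!{*}}}
\newcommand{\os}{\mathrel{{\circ}\!{-}\!{*}}}
\newcommand{\so}{\mathrel{{*}\!{-}\!{\circ}}}

\title{A Short Correctness Proof for Iterative Causal Discovery\\ with Latent Confounders and Selection Bias}
\author{Claude}
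\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the iterative causal discovery (ICD) algorithm of Rohekar, Nisimov, Gurwicz, and Novik, run to termination with a perfect independence oracle, returns the true partial ancestral graph. Latent confounders, selection bias, and any order of testing are allowed. The proof follows one explicit separating set for each pair of nodes, the D-Sep set, and proceeds by induction on its size. It needs neither minimal separating sets nor the theory of anytime FCI. We also show that the stronger invariant used in the original proof is false, and that ICD's optional restriction to possible ancestors can leave a wrong edge in the output. That restriction is safe in any run that creates no false arrowhead.
\end{abstract}

\section{Introduction}

Conditional independence (CI) relations reveal part of the causal structure behind observational data \citep{spirtes2000}. When some variables are hidden and the sample is subject to selection, the relations among the observed variables are described by a maximal ancestral graph (MAG) \citep{richardson2002}. The features of this graph that CI tests can determine are collected in a partial ancestral graph (PAG), and a discovery algorithm is sound and complete if it returns this PAG whenever its tests are answered correctly.

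The ICD algorithm \citep{rohekar2021} learns the PAG in one loop. Its iteration $r$ tries conditioning sets of exactly $r$ nodes that are linked to a tested node by suitable paths in the current graph. The main theorem of that work, its Proposition~1, states that ICD is sound and complete. The difficulty is one of timing. Each set can be tried in only one iteration, so the paths that lead to it must be visible at that moment, while edges are being deleted around them.

In this paper, we settle the timing by comparing the sizes of D-Sep sets. A path that leads to a node of a D-Sep set is hidden only just after the deletion of an edge that skips one node of the path. Such an edge has a strictly smaller D-Sep set of its own. By induction it was deleted in an earlier iteration, and the path is visible when it is needed.

This proves the theorem, for every causal DAG, under the two conditions that \citet{rohekar2021} require of a conditioning set. They also offer a third, optional condition for saving tests. Our proof covers it in all runs whose intermediate arrowheads are correct. This qualification cannot simply be dropped: we give a graph on which ICD with the third condition fails for every order of testing.

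\section{Related Work}

The closest work is the proof of \citet{rohekar2021}, which develops an argument of \citet{rohekar2020} and is invoked for time series by \citet{rohekar2023}. We know of no independent proof. It aims to show that iteration $r$ deletes every edge whose endpoints can be separated by $r$ nodes. For this it uses a lemma on the location of minimal separating sets, the equivalence classes of an oracle truncated at size $r$, and, in every iteration, the soundness theorem for anytime FCI \citep{spirtes2001}. We use none of these. We share with it the basic properties of MAGs and a final appeal to the orientation theorem of \citet{zhang2008}.

Several of our ingredients are classical. The D-Sep set and Lemma~\ref{lem:sep}, which we reprove, are due to \citet[Lemma~12]{spirtes1999} and \citet[Theorem~6.2]{spirtes2000}. The observation that a true collider appears as a collider or as a triangle underlies their FCI algorithm. Waiting until the loop reaches the size of a fixed separating set is the usual argument for the PC algorithm, where that set consists of parents \citep{spirtes2000}. What we add is the size comparison in Lemma~\ref{lem:descent} and its use for timing. It is related in spirit to the hierarchy of D-sep links behind FCI+ \citep{claassen2013}. Finally, the danger of orienting v-structures while extra edges remain is known from RFCI \citep{colombo2012}, which guards against it with additional tests. Our counterexample shows that this danger arises in ICD.

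\section{Correctness of Iterative Causal Discovery}

We begin with the required facts about MAGs and a description of the algorithm. An example then motivates the choice of induction. The proof follows, and we end by discussing interruption and the optional condition.

\subsection{Preliminaries}

Let $\cD(\obs,\sel,\lat)$ be a causal directed acyclic graph (DAG) with observed, selection, and latent nodes $\obs$, $\sel$, and $\lat$. A set $\bZ\subseteq\obs\setminus\{A,B\}$ \emph{separates} $A,B\in\obs$ if $\bZ\cup\sel$ d-separates them in $\cD$. A perfect oracle reports whether this is so.

The MAG $\cM$ of $\cD$ has node set $\obs$ and edges of the types $\rightarrow$, $\leftrightarrow$, and $-$. The symbol $*$ stands for an arbitrary edge-mark. An interior node $V$ of a path or walk is a \emph{collider} if it occurs as $U\sa V\as W$. On a \emph{collider path} or \emph{collider walk}, every interior occurrence of a node is a collider. Node $X$ is \emph{anterior} to $Y$ if $X=Y$ or some path from $X$ to $Y$ consists of undirected edges and directed edges that point towards $Y$. It is an \emph{ancestor} of $Y$ if no undirected edge is needed. We write $\Ant(A,B)$ for the set of nodes anterior to $A$ or $B$ in $\cM$. We use the following standard facts \citep{richardson2002}.

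\begin{enumerate}
\item[(M1)] If $Y\sa X$ in $\cM$, then $X$ is not an ancestor of $Y$ and lies on no undirected edge. Consequently, a node with an arrowhead is an ancestor of every node to which it is anterior.
\item[(M2)] Nonadjacent nodes of $\cM$ are not joined by an inducing path, that is, a collider path whose interior nodes are all ancestors of an endpoint.
\item[(M3)] A set $\bZ$ separates $A$ and $B$ if and only if no path between them in $\cM$ is \emph{open} given $\bZ$. A path is open if its non-colliders are outside $\bZ$ and each of its colliders is an ancestor of a node of $\bZ$.
\end{enumerate}

\begin{dff}[D-Sep set]
For nodes $A,B$ that are nonadjacent in $\cM$, let $\DS(A,B)$ be the set of nodes other than $A$ that are reached from $A$ by a collider path of $\cM$ lying entirely in $\Ant(A,B)$.
\end{dff}

Collider walks define the same set, because cutting out the part between two visits to a node leaves a collider walk.

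The PAG of $\cD$ has the skeleton of $\cM$. It shows each edge-mark that is common to all MAGs with the same separation relations, and a circle elsewhere. Given a graph and a recorded separating set for each nonadjacent pair, the v-structure rule R0 orients a path $\langle U,V,W\rangle$ as $U\sa V\as W$ whenever $U$ and $W$ are nonadjacent and their recorded set omits $V$. We number the other rules R1--R10 as in \citet{zhang2008}. The FCI rules R1--R4 are listed in the supplementary material. They never erase an arrowhead, and they place a tail only opposite an arrowhead. We use the following theorem of \citet{zhang2008} once, after the skeleton has been found.

\begin{enumerate}
\item[(Z)] Start from the skeleton of $\cM$, with circle marks and any separating set for each nonadjacent pair. Applying R0, and then R1--R10 until none applies, gives the PAG of $\cD$.
\end{enumerate}

\subsection{The ICD Algorithm}

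ICD maintains a working graph $\cG$, from which it reads the sets to be tested.

\begin{dff}[PDS-path \citep{rohekar2021}]
A path in $\cG$ is a PDS-path if any three consecutive nodes $U,V,W$ on it form a triangle in $\cG$ or are marked $U\sa V\as W$ in $\cG$.
\end{dff}

In iteration $r$, a set $\bZ\subseteq\obs\setminus\{A,B\}$ is a \emph{candidate} for the edge $(A,B)$ if it meets the following two ICD-Sep conditions, possibly with $A$ and $B$ exchanged.
\begin{enumerate}
\item It has exactly $r$ nodes.
\item Each of its nodes is reached from $A$ by a PDS-path that has at most $r$ edges and lies in $\{A\}\cup\bZ$.
\end{enumerate}
The third condition is optional in \citet{rohekar2021}, and we impose it only where we say so.
\begin{enumerate}
\item[3.] Each node of $\bZ$ is a \emph{possible ancestor} of $A$ or $B$: it has a path to $A$ or $B$ in $\cG$ on which no edge starts with an arrowhead or ends with a tail.
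\end{enumerate}

Algorithm~\ref{alg:icd} restates an uninterrupted run. Edges and candidates may be taken in any order. A deletion takes effect at once, whereas the marks are recomputed only at the end of the iteration. As in \citet[Lemma~2]{rohekar2021}, each orientation starts from the bare skeleton.

\begin{algorithm}[ht]
\DontPrintSemicolon
$\cG\leftarrow$ the complete graph on $\obs$, with circle marks\;
\For{$r=0,1,\ldots,|\obs|-2$}{
  \For{each edge $(A,B)$ of $\cG$}{
    \If{the oracle reports that some candidate separates $A$ and $B$}{
      delete $(A,B)$ from $\cG$ and record the first such candidate\;
    }
  }
  orient the skeleton of $\cG$ by R0, then by R1--R4 until none applies\;
  \lIf{no edge had a candidate in this iteration}{leave the loop}
}
complete the orientation by R1--R10 and \KwRet $\cG$\;
\caption{ICD \citep{rohekar2021}}\label{alg:icd}
\end{algorithm}

\subsection{An Example for the Choice of Induction}\label{sec:example}

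It is tempting to claim that an edge disappears as soon as $r$ reaches the size of its smallest separating set. Consider, however, the fully observed DAG with edges
\[
R\rightarrow U_i\rightarrow A,\qquad R\rightarrow V_i\rightarrow B,\qquad A\leftarrow X_i\rightarrow B\qquad (i=1,2).
\]
The unique smallest set that separates $A$ and $B$ is $\{X_1,X_2,R\}$. Node $R$ is separated from each $X_i$ by the empty set, from $A$ by $\{U_1,U_2\}$, and from $B$ by $\{V_1,V_2\}$. These sets consist of neighbors of $R$, so after iteration~2 node $R$ is adjacent to none of $A,B,X_1,X_2$. Hence $\{X_1,X_2,R\}$ violates condition~2, and the edge $(A,B)$ survives iteration~3. This refutes Lemma~1 and Corollary~1 of \citet{rohekar2021} for $n=2$, along with the invariant derived from them.

The edge is deleted in iteration~4, where $\DS(A,B)=\{U_1,U_2,X_1,X_2\}$ is a candidate. We therefore measure an edge by the size of its D-Sep set.

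\subsection{Correctness}\label{sec:proof}

In both lemmas, all paths and edges are in $\cM$, and $A,B$ are nonadjacent.

\begin{lem}[\citealp{spirtes1999}]\label{lem:sep}
The set $\DS(A,B)$ omits $B$ and separates $A$ and $B$.
\end{lem}

\begin{proof}
By (M1), a collider path from $A$ to $B$ in $\Ant(A,B)$ would be an inducing path. By (M2) there is none, so $B\notin\DS(A,B)$.

Suppose that a path from $A$ to $B$ is open given $\DS(A,B)$. Its colliders lie in $\Ant(A,B)$. So do its non-colliders: by (M1), following the path from a tail leads along an anterior path to a collider or an endpoint. As just shown, the path must then have a non-collider. The first one belongs to $\DS(A,B)$, so the path is not open.
\end{proof}

\begin{lem}\label{lem:descent}
Let $U,V,W$ be consecutive nodes, in this order, on a collider path that starts at $A$ and lies in $\Ant(A,B)$. If $U$ and $W$ are nonadjacent, then
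\[
\min\{|\DS(U,W)|,\,|\DS(W,U)|\}<|\DS(A,B)|.
\]
\end{lem}

\begin{proof}
It suffices to show, possibly with $U$ and $W$ exchanged, that
\begin{equation}\label{eq:inclusion}
\DS(U,W)\subseteq\{A\}\cup\DS(A,B),
\end{equation}
since the right side contains $U$ and $W$ and the left side contains neither. Note that $\Ant(U,W)\subseteq\Ant(A,B)$. This gives \eqref{eq:inclusion} when $U=A$.

Otherwise, the path enters $U$ with an arrowhead, and $U\leftrightarrow V$. We may assume that $U$ is not an ancestor of $W$. Indeed, if $W\rightarrow V$ this follows from (M1), and if $W\leftrightarrow V$ then the path enters $W$ with an arrowhead too, so we can exchange the two names if needed. By (M1), node $U$ now has no undirected edge and no child in $\Ant(U,W)$. Every collider path from $U$ in $\Ant(U,W)$ thus starts with an arrowhead at $U$. Appending it to the given path from $A$ to $U$ yields a collider walk in $\Ant(A,B)$, which proves \eqref{eq:inclusion}.
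\end{proof}

\begin{prp}[Soundness and completeness of ICD]\label{prp:main}
For every causal DAG $\cD(\obs,\sel,\lat)$, Algorithm~\ref{alg:icd} with a perfect oracle returns the PAG of $\cD$.
\end{prp}

\begin{proof}
By (M3), no edge of $\cM$ is ever deleted. Call the other edges of $\cG$ \emph{spurious}. By (Z), it is enough to show that none of them remains at the end.

\emph{Candidates.} Let $(A,B)$ be spurious and $r\leq|\DS(A,B)|$. For each node of $\DS(A,B)$, fix a shortest collider path of $\cM$ from $A$ to it within $\Ant(A,B)$. Let $\bZ_r$ consist of the $r$ nodes with the shortest paths, breaking ties arbitrarily. Their paths lie in $\{A\}\cup\bZ_r$, and so have at most $r$ edges. We claim:
\begin{itemize}
\item[($\star$)] In iteration $r$, the set $\bZ_r$ is a candidate for $(A,B)$, unless one of these paths has consecutive nodes $U,V,W$ such that $(U,W)$ is deleted in iteration $r$ itself.
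\end{itemize}
Indeed, if $(U,W)$ is still present, the three nodes form a triangle. If it was deleted in an earlier iteration, its recorded set omits $V$, since otherwise $U\sa V\as W$ would be open in $\cM$. Then R0 has marked $V$ as a collider in $\cG$.

\emph{Induction.} We show that once iterations $0,\ldots,r-1$ are complete,
\begin{equation}\label{eq:invariant}
|\DS(A,B)|\geq r\quad\text{for every spurious edge $(A,B)$, taken in either order.}
\end{equation}
This is trivial for $r=0$. Assume it for $r$, and let $(A,B)$ be spurious with $|\DS(A,B)|=r$. Any edge $(U,W)$ deleted in iteration $r$ is spurious, so both of its D-Sep sets have at least $r$ nodes. Lemma~\ref{lem:descent} therefore rules out the exception in ($\star$). Hence $\bZ_r=\DS(A,B)$ is a candidate, and by Lemma~\ref{lem:sep} the edge $(A,B)$ is deleted. This proves \eqref{eq:invariant} for $r+1$.

\emph{Termination.} If the loop completes iteration $|\obs|-2$, then \eqref{eq:invariant} leaves no spurious edge, because $|\DS(A,B)|\leq|\obs|-2$. Otherwise, it stops at an iteration $r$ that has no candidates and hence no deletions. By \eqref{eq:invariant} and ($\star$), a spurious edge would have had the candidate $\bZ_r$. Again there is none.
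\end{proof}

If all candidates are computed at the start of each iteration, in the manner of PC-stable \citep{colombo2014}, then ($\star$) holds without exception. The proof applies to that variant too, and Lemma~\ref{lem:descent} can be omitted.

\subsection{Interruption and Possible Ancestors}

The same proof allows condition~3 in every run in which each arrowhead that $\cG$ places on an edge of $\cM$ is also present in $\cM$. In such a run, no edge of an anterior path of $\cM$ starts with an arrowhead in $\cG$, and hence none ends with a tail. The sets $\bZ_r\subseteq\Ant(A,B)$ thus meet condition~3, and they are the only candidates that the proof uses.

In general, however, an edge that lingers as in Section~\ref{sec:example} can create a false v-structure. Under conditions 1 and 2 this does no lasting harm, because additional arrowheads only add PDS-paths. Under condition~3 it can exclude a separating set in the one iteration in which that set may be tried.

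\begin{prp}[Limits of the guarantee]\label{prp:counter}
There is a causal DAG with 19 observed nodes on which ICD, with a perfect oracle and any order of edges, candidates, and applications of R1--R4, behaves as follows.
\begin{enumerate}
\item[(a)] With or without condition~3, the graph after iteration~5 has an arrowhead on an edge that is undirected in $\cM$.
\item[(b)] With condition~3, the returned graph has an edge that is absent from $\cM$.
\end{enumerate}
Both statements also hold if all candidates are computed at the start of each iteration.
\end{prp}

The construction and its verification are in the supplementary material. They play no part in the proof of Proposition~\ref{prp:main}.

\section{Conclusions}

We proved that ICD is sound and complete by an induction on the size of D-Sep sets. The only thing the proof asks of an intermediate orientation is that it marks the true colliders whose two neighbors on the path have already been separated. The proof also gives a deadline for each spurious edge $(A,B)$: it is gone by the end of iteration $\min\{|\DS(A,B)|,|\DS(B,A)|\}$.

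Two cautions follow for the use of ICD. An interrupted run reports correct independence relations, but its arrowheads may be wrong. Also, discarding candidates by the possible-ancestor condition may change the final graph. Since Proposition~\ref{prp:main} holds for every order of testing, that condition can safely be used to decide which candidates to try first.

\clearpage
\appendix
\section*{\Large Supplementary}

\section{A Counterexample for the Possible-Ancestor Condition}

We first recall the four FCI rules \citep{zhang2008}.
\begin{enumerate}
\item[R1.] If $X\sa Y\os Z$ and $X,Z$ are nonadjacent, orient $Y\rightarrow Z$.
\item[R2.] If $X\so Z$, and $X\rightarrow Y\sa Z$ or $X\sa Y\rightarrow Z$, orient $X\sa Z$.
\item[R3.] If $X\sa Y\as Z$, $X\so T\os Z$, $T\so Y$, and $X,Z$ are nonadjacent, orient $T\sa Y$.
\item[R4.] Let $\langle T,\ldots,X,Y,Z\rangle$ be a path of at least three edges, with $Y\os Z$ and with $T,Z$ nonadjacent, on which every node strictly between $T$ and $Y$ is a collider and a parent of $Z$. Orient $Y\rightarrow Z$ if the set recorded for $(T,Z)$ contains $Y$, and $X\leftrightarrow Y\leftrightarrow Z$ otherwise.
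\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prp:counter}]
\textbf{\emph{Construction.}}
Let $\cM$ be the undirected graph formed by two parts that share only the node $B$.
\begin{itemize}
\item Part $\bH_1$ has nodes $A,B,C,R$ and edges $B-C$ and $C-R$. It also has nodes $U_1,U_2$, each joined to $A$ and $R$; nodes $V_1,V_2$, each joined to $B$ and $R$; and nodes $X_1,\ldots,X_4$, each joined to $A$, $B$, and $C$.
\item Part $\bH_2$ has nodes $P$ and $Q$, each joined to the six nodes $B,N_1,\ldots,N_5$.
\end{itemize}
This is the MAG of the DAG obtained by replacing each edge $Y-Z$ with $Y\rightarrow S_{YZ}\leftarrow Z$, where $S_{YZ}$ is a selection node. A set separates two nodes exactly when it meets every path between them in $\cM$.

Let $\kappa$ denote the size of a smallest separating set of a pair, with $\kappa=\infty$ for adjacent pairs. The following table covers all nonadjacent pairs.
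\begin{center}
\begin{tabular}{cll}
\toprule
$\kappa$ & Pair & A smallest separating set\\
\midrule
1 & a node of $\bH_1\setminus\{B\}$ and a node of $\bH_2\setminus\{B\}$ & $\{B\}$\\
2 & $U_i$, $V_i$, or $N_i$, and a non-neighbor in its part & the neighbors of the first node\\
3 & $(X_i,X_j)$, $(X_i,R)$ & $\{A,B,C\}$\\
4 & $(A,R)$ & $\{U_1,U_2,B,C\}$\\
4 & $(B,R)$ & $\{V_1,V_2,A,C\}$\\
5 & $(A,B)$, $(A,C)$ & $\{X_1,\ldots,X_4,R\}$\\
6 & $(P,Q)$ & $\{B,N_1,\ldots,N_5\}$\\
\bottomrule
\end{tabular}
\end{center}
No smaller sets exist. For $\kappa\leq2$ this holds because $\cM$ is connected and each part is 2-connected. Each other pair is joined by $\kappa$ internally disjoint paths: those through its common neighbors, together with the paths in the following list that have it as their endpoints:
\[
X_iAU_1R,\quad X_iBV_1R,\quad AX_1CR,\quad AX_2BV_1R,\quad BX_1AU_1R,\quad AU_1RV_1B,\quad AU_1RC.
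\]
For $\kappa=5,6$ the listed set is the only separating set of that size. Indeed, every separating set contains all common neighbors. For $\kappa=5$, the fifth node must meet the listed path and also its copy with index 2 in place of 1, so it is $R$.

\medskip\noindent\textbf{\emph{Iterations 0--4.}}
We show by induction that after iteration $r\leq4$ the graph $\cG$ joins exactly the pairs with $\kappa>r$ and has only circle marks. A pair with $\kappa>r$ cannot be separated in iteration $r$. For a pair with $\kappa=r$, each node of the listed set is joined to the first node of the pair by an edge with $\kappa>r$. The set therefore meets all three conditions throughout the iteration, and the edge is deleted. In particular, the loop does not stop here (for $r=0$ the empty set is a candidate).

If a recorded set separates $X$ from $Z$ and omits $Y$, then it separates $Y$ from $X$ or from $Z$, since $\cM$ is undirected. That pair has $\kappa\leq r$, so $\langle X,Y,Z\rangle$ is not a path of $\cG$. Thus R0 does not apply. Neither do R1--R4, each of which needs an arrowhead.

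\medskip\noindent\textbf{\emph{Iteration 5.}}
The set $\{X_1,\ldots,X_4,R\}$ consists of neighbors of $C$. Hence $(A,C)$ is deleted and this set is recorded. The same set is not a candidate for $(A,B)$, because $R$ is no longer adjacent to $A$, $B$, or any $X_i$. So $(A,B)$ remains, and R0 orients $A\sa B\as C$. Since $B-C$ is undirected in $\cM$, this proves (a).

\medskip\noindent\textbf{\emph{Orientations in $\bH_2$.}}
From now on, as long as $(P,Q)$ is present, R0--R4 can orient edges within $\bH_2$ only as
\begin{equation}\label{eq:arrows}
B\rightarrow P,\qquad B\rightarrow Q,\qquad P\rightarrow N_i,\qquad Q\rightarrow N_i.
\end{equation}
We check this by induction on the rule applications. A three-node path with nonadjacent ends that uses an edge within $\bH_2$ is of one of two kinds. Either it crosses between the parts at $B$, and the recorded set is $\{B\}$, or it joins two of $B,N_1,\ldots,N_5$ through $P$ or $Q$, and the recorded set is $\{P,Q\}$. So R0 does not apply to it. Within $\bH_2$, rule R1 can only direct an edge out of $B$ or continue such an edge to some $N_i$. Rules R2 and R4 change only edges of a triangle that contains a chain $X\sa Y\sa Z$. The triangles with an edge in $\bH_2$ are $\{P,Q,B\}$ and $\{P,Q,N_i\}$, and \eqref{eq:arrows} puts no such chain in them. Finally, R3 changes an edge only if two common neighbors of its ends point into the same end. Only $(P,Q)$ has two common neighbors, and only $B$ can point into $P$ or $Q$.

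\medskip\noindent\textbf{\emph{Iteration 6 and later.}}
At the end of iteration~5, rule R1 propagates $A\sa B$ to all the arrows in \eqref{eq:arrows}. Both edges at $N_1$ then point into it, so $N_1$ is not a possible ancestor of $P$ or $Q$. Every set that separates $P$ and $Q$ contains $N_1$. Under condition~3, the edge $(P,Q)$ therefore survives iteration~6.

In later iterations a PDS-path from $P$ or $Q$ cannot leave $\bH_2$. It would have to cross at $B$, where there is no triangle and, by \eqref{eq:arrows}, no collider. Every candidate for $(P,Q)$ is thus a subset of $\{B,N_1,\ldots,N_5\}$, and there is none for $r>6$. The edge $(P,Q)$ is never deleted, which proves (b).

Each assertion above about candidates holds from the start of the iteration to its last deletion, so the argument also covers candidates computed in advance.
\end{proof}

\end{document}
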